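\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\red}{\mathfrak{R}}
\newcommand{\attr}{\mathcal{A}}

\title{\Large\textsc{Short Proofs for Backtracking and Compression}\\
\textsc{of Trees up to Ciphering}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The method of Aza\"is and Ingels for mining subtrees up to a renaming of labels comes with two theorems. One gives the order of choices that minimises a backtracking tree, and the other says that DAG-RW compression is lossless. We obtain the ordering from a single inequality between objects of consecutive sizes, and losslessness from a single induction. The ordering is proved in the form that the original argument establishes, where the choices may be permuted freely. Its wording also suggests optimality among the orders that the algorithm can actually execute. We show that this further claim is false, determine the optimal executable order, and prove that the original rule is within $3.6\%$ of it in the same model.

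\smallskip\noindent
\textbf{Keywords:} tree ciphering; backtracking; sequencing; DAG compression
\end{abstract}

\section{Introduction}

\subsection{Context}

Two labelled trees may show the same pattern while using different labels. Ingels and Aza\"is \cite{IA} studied this kind of similarity under the name of tree ciphering, and later built a pattern mining method on it \cite{AI}. The method has two parts. A search algorithm compares two trees, first by deductions and then by backtracking. A compression scheme, DAG-RW, then stores each pattern only once. Each part is supported by one theorem, namely Theorems~2.1 and~3.1 of \cite{AI}. This paper simplifies the proofs of both.

\subsection{Background}

The first theorem concerns the order in which independent enumerations should be nested. It is proved in \cite[Appendixes B.4 and B.5]{AI} by exchanging neighbours and finding the sign of the resulting change, for two objects of arbitrary sizes. That calculation involves tails of the exponential series, a passage to the limit, the three cases $n=2$, $n=3$ and $n\geq4$, and two numerical evaluations. The second theorem is proved by recovering the topology, choosing compatible representatives, and following compositions of ciphers along paths. We know of no other proof of either result.

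Nesting problems are classical in sequencing theory, where Smith \cite{Smith} solved exchange problems by sorting according to a ratio. The ratio used below is the rank of join ordering \cite{IK,KBZ}. An equivalent index orders compositions of affine maps \cite[Section 3]{KMS}. Its use under precedence constraints goes back to Sidney \cite{Sidney} and to Monma and Sidney \cite{MS}. On the compression side, recursive unfolding is the usual way to decode a DAG, and transformations stored on edges already appear in decision diagrams \cite{MIY}. We borrow these ideas, but prove everything that we use.

\subsection{Objectives of the paper}

\paragraph{Order of backtracking}
Once choices are compared through their ranks, only consecutive sizes need to be examined: all ranks of size $n+1$ lie between the two smallest ranks of size $n$ (Lemma~\ref{lem:nest}). This observation is the new ingredient. It takes two lines of algebra and yields the whole order (Theorem~\ref{th:order}).

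\paragraph{Feasibility}
The argument of \cite{AI} minimises over all permutations of the choices, although some choices become available only after others. If \cite[Theorem 2.1]{AI} is read as a statement about feasible explorations, then it is false (Proposition~\ref{prop:counter}). Theorem~\ref{th:feasible} gives the correct statement for that reading. Neither of the two short proofs depends on this correction.

\paragraph{DAG-RW compression}
We decode topology and labels together. This proves losslessness in full, for any choice of representatives and with no preliminary lemma (Theorem~\ref{th:lossless}).

\medskip
Section~\ref{s:back} treats backtracking and Section~\ref{s:dag} treats compression. Appendix~\ref{app} contains the proof of the corrected statement.

\subsection{Notation and vocabulary}

\paragraph{Labelled trees}
Trees are finite, rooted and unordered. The label of a node $v$ is $\overline v$, the set of labels occurring in $T$ is $\attr(T)$, and $T(v)$ consists of $v$ and its descendants. If $g$ is a map defined on $\attr(T)$, then $g(T)$ is obtained by applying $g$ to every label.

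\paragraph{Isomorphisms}
We write $T_1\simeq_l T_2$ if some isomorphism of rooted trees preserves the labels. We write $T_1\sim T_2$ if $g(T_1)\simeq_l T_2$ for a bijection $g:\attr(T_1)\to\attr(T_2)$, called a cipher.

\paragraph{Bags and collections}
When its deductions stop, the algorithm of \cite{AI} has two kinds of tasks left. A bag of size $n$ asks for a bijection between two sets of $n$ nodes. A collection asks, for each size $n$ occurring in it, to pair $k$ sets of $n$ nodes of $T_1$ with $k$ such sets of $T_2$. Each pair then becomes a bag. The different sizes within a collection are handled separately, so we regard them as separate collections.

\section{Order of backtracking}\label{s:back}

\subsection{Model of the size of the backtracking tree}

We use the model of \cite[Appendix B.2]{AI}, in which no branch is pruned. Enumerating a bag of size $n$ creates $a_n$ states below the root, where $a_1=0$ and
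\begin{equation}\label{eq:a}
a_n=n(a_{n-1}+1)=n!\sum_{i=1}^{n-1}\frac1{i!}\qquad(n\geq2).
\end{equation}
Thus $a_2,\dots,a_5$ are $2,9,40,205$. A \emph{tuple} $(n,\alpha)$, with integers $n\geq2$ and $\alpha\geq1$, stands for choosing one of $\alpha$ bags of size $n$ and enumerating it. It represents a bag if $\alpha=1$. If $\alpha\geq2$, it represents the treatment of one set of a collection that has $\alpha$ sets left on each side.

A word $W$ of tuples produces a backtracking tree with $1+f(W)$ states and $N(W)$ leaves, where $f(\emptyset)=0$, $N(\emptyset)=1$ and
\[
f\big((n,\alpha)W\big)=\alpha\big(a_n+n!\,f(W)\big),\qquad
N\big((n,\alpha)W\big)=\alpha\,n!\,N(W).
\]
Concatenation attaches a copy of the second tree to each leaf of the first, so
\begin{equation}\label{eq:concat}
f(UV)=f(U)+N(U)f(V),\qquad N(UV)=N(U)N(V).
\end{equation}

\subsection{Minimisation of the number of states}

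Here is \cite[Theorem 2.1]{AI} in the precise form treated in \cite[Appendix B.4]{AI}.

\begin{theorem}\label{th:order}
An ordering of a finite multiset of tuples minimises $f$ if and only if:
\begin{itemize}
\item the bag tuples ($\alpha=1$) precede the collection tuples ($\alpha\geq2$);
\item the bag tuples appear by increasing $n$;
\item the collection tuples appear by decreasing $n$ and, for equal $n$, by increasing $\alpha$.
\end{itemize}
\end{theorem}

The \emph{rank} of a nonempty word is $\rho(U)=(N(U)-1)/f(U)$. For a single tuple it is
\[
\rho(n,\alpha)=\frac{n!-1/\alpha}{a_n},
\]
which increases strictly with $\alpha$.

\begin{lemma}\label{lem:nest}
For any $n\geq2$ and $\alpha\geq1$, we have $\rho(n,1)<\rho(n+1,\alpha)<\rho(n,2)$.
\end{lemma}

\begin{proof}
Put $q=n!$, $a=a_n$ and $t=\frac1{\alpha(n+1)}\in(0,\frac13]$. By \eqref{eq:a}, the claim is
\[
\frac{q-1}{a}<\frac{q-t}{a+1}<\frac{q-1/2}{a}.
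\]
After clearing denominators, the two inequalities become
\[
q-1<(1-t)a\qquad\text{and}\qquad a+1<2q+2ta.
\]
The first holds because $q-1<2a/3$: this reads $1<4/3$ for $n=2$, and \eqref{eq:a} gives $a\geq3q/2$ for $n\geq3$. The second holds because $a$ is an integer and, by \eqref{eq:a}, $a<2q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:order}]
By Lemma~\ref{lem:nest}, the intervals $[\rho(n,1),\rho(n,2)]$ are nested, and the $n$th one contains every $\rho(m,\alpha)$ with $m>n$ in its interior. Hence
\[
\rho(2,1)<\rho(3,1)<\rho(4,1)<\cdots\;<\;\cdots<\rho(3,2)<\rho(3,3)<\cdots<\rho(2,2)<\rho(2,3)<\cdots,
\]
so the word described in the theorem is the only one with nondecreasing ranks. On the other hand, \eqref{eq:concat} gives the exchange identity
\begin{equation}\label{eq:swap}
f(XUVY)-f(XVUY)=N(X)\,f(U)\,f(V)\,\big(\rho(U)-\rho(V)\big).
\end{equation}
Any other word has two neighbouring tuples of strictly decreasing rank, and exchanging them lowers $f$. The sorted word is therefore the unique minimiser.
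\end{proof}

\begin{remark}
As in \cite[Appendix B.2]{AI}, sizes are at least $2$. If the formulae are extended to $n=1$, a tuple $(1,\alpha)$ has $f=0$ and $N=\alpha$. Moving it to the end of a word then never increases $f$, in agreement with the third item.
\end{remark}

\subsection{Is the rule optimal among feasible orders? A counterexample}

Call a bag of size $n$ a \emph{component} of type $(n,1)$, and a collection with $k\geq2$ sets of size $n$ on each side a component of type $(n,k)$. In the model, such a component contributes the word
\[
W_{n,k}=(n,k)(n,k-1)\cdots(n,1).
\]
These tuples must occur in this order, since the sets are used up one at a time. Theorem~\ref{th:order} would reverse them. The algorithm of \cite{AI} instead applies the three rules to the components available at each moment, and this need not be optimal.

\begin{proposition}\label{prop:counter}
For a bag of size $4$ and a collection of type $(3,2)$, processing the collection first gives strictly fewer states than processing the bag first.
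\end{proposition}

\begin{proof}
We have $f(W_{3,2})=2(9+6\cdot9)=126$ and $N(W_{3,2})=72$. Therefore
\[
f(W_{3,2}W_{4,1})=126+72\cdot40=3006<3064=40+24\cdot126=f(W_{4,1}W_{3,2}).\qedhere
\]
\end{proof}

This system does occur. It is what the deductions leave when both trees consist of a root labelled $D$ and ten leaves labelled $A,A,A,A,B,B,B,C,C,C$.

\paragraph{The corrected order}
The tree of a tuple $(n,\alpha)$ has $n-1$ levels, which we call \emph{steps}. The first has branching factor $\alpha n$, and the others have branching factors $n-1,\dots,2$. An exploration is \emph{feasible} if it performs the steps of each $W_{n,k}$ in order. It may change component after any step, and its decisions may depend on the current state.

\begin{theorem}\label{th:feasible}
Among feasible explorations, the number of states is minimal if each component is processed without interruption, in the following order:
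\begin{itemize}
\item first the bags and the collections with $n\geq3$, together, by increasing $n$ and, for equal $n$, by increasing $k$;
\item then the collections with $n=2$, by increasing $k$.
\end{itemize}
The rule of \cite{AI} produces at most $147/142$ times the minimal number of states.
\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{DAG-RW compression}\label{s:dag}

\subsection{Concept}

The vertices of the multigraph $\red_\sim(T)$ are the $\sim$-classes of the subtrees of $T$. For each class $p$, choose a node $s(p)$ such that $T(s(p))$ belongs to $p$.
\begin{itemize}
\item The vertex $p$ carries the label $\overline{s(p)}$.
\item Each child $v$ of $s(p)$ gives one edge from $p$ to the class $q$ of $T(v)$. This edge carries a cipher $g$ such that
\begin{equation}\label{eq:edge}
g\big(T(s(q))\big)\simeq_l T(v).
\end{equation}
\end{itemize}
This is the construction of \cite[Subsection 3.1]{AI}, except that $s$ is required there to be compatible with the parent relation. We allow any $s$.

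\subsection{Decompression}

\begin{theorem}[{\cite[Theorem 3.1]{AI}}]\label{th:lossless}
The labelled tree $T$ can be reconstructed, up to $\simeq_l$, from $\red_\sim(T)$.
\end{theorem}

\begin{proof}
Define a tree $D(p)$ from $\red_\sim(T)$ alone, as follows. Its root has the label of $p$. For each edge $p\to q$, with cipher $g$, attach a copy of $g(D(q))$ below this root.

We show by induction on the size of $T(s(p))$ that $D(p)$ is well defined and $D(p)\simeq_l T(s(p))$. Consider the edge $p\to q$ given by a child $v$ of $s(p)$. The tree $T(s(q))$ has the size of $T(v)$, so $D(q)\simeq_l T(s(q))$ by induction. By \eqref{eq:edge}, $g(D(q))$ is then defined and $g(D(q))\simeq_l T(v)$. Thus $D(p)$ and $T(s(p))$ have the same root label and the same multiset of child subtrees, which is empty when $s(p)$ is a leaf. This proves the claim.

Since $T$ is the only subtree of its size, it represents its own class. It is therefore recovered as the largest of the trees $D(p)$.
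\end{proof}

\begin{remark}
The proof is unchanged if the $\sim$-classes are replaced by any finer partition of the subtrees. Compression thus remains lossless when some isomorphism tests are abandoned before they finish.
\end{remark}

\appendix

\section{Optimising over feasible explorations}\label{app}

\subsection{Preliminaries}

All children of a state have the same steps left to perform, so one optimal continuation serves them all. By induction, some optimal exploration follows the same word of steps on every branch. We only consider such explorations.

A step with branching factor $d$ has $f=N=d$ and rank $1-1/d$. Identities \eqref{eq:concat} and \eqref{eq:swap} hold for words of steps, and \eqref{eq:concat} also gives
\begin{equation}\label{eq:mean}
\rho(UV)=\frac{f(U)\,\rho(U)+N(U)f(V)\,\rho(V)}{f(U)+N(U)f(V)}.
\end{equation}
The rank of a concatenation is thus a mean, with positive weights, of the ranks of its factors. We keep the abbreviations $q=n!$ and $a=a_n$, and set
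\[
R(n,k)=\rho(W_{n,k}),\qquad
\theta_n=\frac{N(W_{n,2})}{f(W_{n,2})}=\frac{q^2}{a(q+1)}.
\]

\begin{lemma}\label{lem:theta}
For any $n\geq2$ and $k\geq1$, we have $R(n,k)<\theta_n\leq\min\big(\rho(n,2),\,2/3\big)$.
\end{lemma}

\begin{proof}
From $q-1<q^2/(q+1)<q-1/2$ we get $R(n,1)<\theta_n<\rho(n,2)$. By \eqref{eq:concat}, adding a prefix to a word cannot increase $N/f$. For $k\geq2$, the word $W_{n,k}$ ends with $W_{n,2}$, so $R(n,k)<N(W_{n,k})/f(W_{n,k})\leq\theta_n$. Finally, $\theta_2=2/3$, and $\theta_n<q/a\leq2/3$ for $n\geq3$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:feasible}}

\paragraph{Components are not interrupted}
This is the standard argument for chains of jobs \cite{Sidney,MS}. A nonempty proper prefix of the steps of $W_{n,k}$ is made of complete tuples $(n,\alpha)$ with $\alpha\geq2$ and of steps with branching factor at least $3$. By Lemma~\ref{lem:theta} and \eqref{eq:mean}, its rank is at least $\theta_n$, hence greater than $R(n,k)$.

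Cut an optimal word into maximal runs of steps from a single component. Exchanging two neighbouring runs preserves feasibility, so the ranks of the runs are nondecreasing by \eqref{eq:swap}. Suppose that a component of type $(n,k)$ has several runs. The first has the least rank among them, and this rank is at most $R(n,k)$ by \eqref{eq:mean}. But that run is a proper prefix, a contradiction. The optimal word therefore consists of whole components, sorted by $R$. By \eqref{eq:swap}, ties may be broken arbitrarily.

\paragraph{Order of the components}
Three comparisons show that sorting by $R$ gives the stated order.
\begin{itemize}
\item We have $R(n,k)<R(n,k+1)$. This follows from \eqref{eq:mean}, because $W_{n,k+1}=(n,k+1)W_{n,k}$ and $\rho(n,k+1)\geq\theta_n>R(n,k)$.
\item For $n\geq3$, we have
\[
R(n,k)<\theta_n<\frac{q-1/4}{a+1}\leq R(n+1,1).
\]
The middle inequality is equivalent to $4q^2<a(3q-1)$, which follows from $a\geq3q/2$ and $q>3$. In addition, $R(2,1)<R(3,1)$ by Lemma~\ref{lem:nest}.
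\item For every $n$, the ordering of ranks in the proof of Theorem~\ref{th:order} gives
\[
R(n,1)<\rho(5,2)=\frac{239}{410}<\frac7{12}=R(2,2).
\]
\end{itemize}

\paragraph{Cost of the original rule}
The rule of \cite{AI} also processes components whole. Indeed, once a collection has been started, it keeps the largest $n$ and the smallest $k$ for that $n$, until it becomes a bag. Both that rule and the optimal one begin with the bags of sizes $2$ and $3$, and end with the collections with $n=2$, in the same order. Their words can thus be written $XUY$ and $XVY$ respectively, where $U$ and $V$ are two arrangements of the remaining components.

If no component remains, the two words agree. Otherwise every remaining component has its rank in $[R(3,2),R(2,2)]=[71/126,\,7/12]$, and so do $U$ and $V$ by \eqref{eq:mean}. Since $N(U)=N(V)$,
\[
\frac{f(U)}{f(V)}=\frac{\rho(V)}{\rho(U)}\leq\frac7{12}\cdot\frac{126}{71}=\frac{147}{142}.
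\]
The original rule produces $1+f(X)+N(X)f(U)+N(X)N(U)f(Y)$ states. Only the third term changes when $U$ is replaced by $V$, so the same bound holds for the ratio of the totals. \qed

\end{document}
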